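\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Clustering Multifractional Brownian Motions with Arbitrary Hurst Functions and an Unknown Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that independent paths of multifractional Brownian motion can be consistently clustered by Hurst function when the number of clusters is unknown. The error bound is uniform and requires no regularity of the Hurst functions, not even continuity. We also show that two paths suffice to estimate an arbitrary Hurst function at a polynomial rate. One path does not suffice: there is no consistent estimator on certain H\"older balls, even under continuous observation.
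\end{abstract}

\section{Introduction}
Cluster analysis of stochastic processes seeks to group observed paths by the laws that generated them. For stationary ergodic processes, consistent algorithms were given by \cite{RyabkoA} and \cite{Khaleghi}. Peng, Rao and Zhao \citeyearpar{PRZ} carried the problem over to locally asymptotically self-similar processes. Their leading example is multifractional Brownian motion (mBm), whose law is specified by a Hurst function $H$. Their algorithms take the number of clusters $\kappa$ as an input. Their consistency is approximate: it concerns an iterated limit, and a dissimilarity measure rescaled by the unknown Hurst functions. The first problem they leave open is that of unknown $\kappa$.

We solve this problem for mBm with no smoothness condition on $H$. There are three obstacles.
\begin{description}
\item[(1)] Finding $\kappa$ includes deciding whether two paths have the same law. For stationary ergodic processes this is impossible \citep{RyabkoB}.
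\item[(2)] If $H$ is rough, the small-scale behavior of the path can be dominated by the oscillations of $H$ \citep{Herbin,Balanca}. The path then need not resemble a fractional Brownian motion (fBm) locally.
\item[(3)] The usual approach is to estimate a feature of each path and compare the estimates; see \cite{Olenko} for mBm. Estimators of $H$ \citep{Coeurjolly,BS,ShenHsing} require H\"older continuity of order larger than $\sup H$. When such an estimator has a known rate, thresholding recovers $\kappa$, but this leaves out rough $H$. \cite{MW} treat rough $H$ for a different process, the It\^o-mBm. They ask whether the difficulty with the classical mBm is intrinsic.
\end{description}

We obtain the following results for paths observed at $n$ points.
\begin{description}
\item[(1)] Suppose that distinct Hurst functions differ on average by at least $\varepsilon\ge C\log\log n/\log n$. Then $N$ paths are clustered exactly, without knowledge of $\kappa$, with probability at least $1-N^2n^{-c\varepsilon}$. Clusters may be singletons (Theorem \ref{thm:cluster}).
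\item[(2)] Two independent paths with a common, arbitrary Hurst function determine it up to a mean error $n^{-c}$ (Theorem \ref{thm:two}). Thus $n$ unconstrained parameters are recovered from $2n$ observations.
\item[(3)] On certain H\"older balls, no sequence of statistics of a single path converges to a limit that determines $H$ (Theorem \ref{thm:one}). So the usual approach cannot yield Theorem \ref{thm:cluster}. This also answers the question of \cite{MW} for the harmonizable form of the classical mBm: the difficulty is intrinsic.
\end{description}
The picture is the reverse of the stationary ergodic one. There, the law can be estimated from one path, but equality of laws cannot be tested.

Our method rests on a geometric observation. An mBm has the form $B(t,H(t))$, where the field $B$ is smooth in its second variable. Plot two independent paths with the same $H$ against each other over a short time. However $H$ moves, the points stay near a smooth curve, and their distance from it is fractional noise of index $H$. Different Hurst functions can imitate this picture, but only when a certain random amplitude takes nearly prescribed values, which is unlikely.

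Fitting the curve is a regression with incidental parameters in the sense of \cite{NS}, and our normalized residual is modeled on the statistic of \cite{AR}. Replicated curves were used to estimate regularity by \cite{GKP}, with the number of curves tending to infinity.

Section \ref{sec:model} describes the processes. Section \ref{sec:diss} constructs and analyzes a dissimilarity measure, which Section \ref{sec:algo} applies to clustering and estimation. Section \ref{sec:one} treats a single path, and Section \ref{sec:end} lists the remaining questions.

\section{Multifractional Brownian Motions with Arbitrary Hurst Functions}
\label{sec:model}
MBm was introduced by \cite{PLV} and \cite{BJR}. We use the harmonizable form, whose covariance is the one in \cite{PRZ}.

\begin{defn}
Let $W_1,W_2$ be independent Brownian motions and $\omega(h)=(\Gamma(2h+1)\sin(\pi h)/\pi)^{1/2}$. For $t\in[0,1]$ and $h\in(0,1)$, put
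\[
B(t,h)=\omega(h)\int_0^\infty\frac{(\cos t\xi-1)\ud W_1(\xi)+\sin t\xi\ud W_2(\xi)}{\xi^{h+1/2}}.
\]
The mBm with Hurst function $H:[0,1]\to(0,1)$ is $X(t)=B(t,H(t))$.
\end{defn}
For fixed $h$, the process $B(\cdot,h)$ is an fBm with $\E(B(t,h)-B(s,h))^2=|t-s|^{2h}$. Up to the end of Section \ref{sec:algo} we assume the following.

\medskip
\noindent\textbf{Assumption $(\mathcal M)$:} The processes $X^{(1)},X^{(2)},\ldots$ are independent mBms, observed at $t_i=i/n$ for $i=1,\ldots,n$. Their Hurst functions $H_1,H_2,\ldots$ are deterministic and take values in a known interval $[a,b]\subset(0,1)$.
\medskip

The ground truth puts two paths in the same cluster when their Hurst functions are equal. We write
\[
\|H-H'\|_n=\frac1n\sum_{i=1}^n|H(t_i)-H'(t_i)|.
\]
In Sections \ref{sec:model}--\ref{sec:algo}, the constants $C,c>0$ depend only on $a,b$, and $n$ exceeds a threshold that depends only on $a,b$.

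\begin{lem}\label{lem:field}
\begin{description}
\item[(i)] $B$ has a version that is $C^\infty$ in $h$. For each compact interval $J\subset(0,1)$, each $0<\beta<\min J$ and each $l\ge0$, the variable $\sup_{h\in J}\|\partial_h^lB(\cdot,h)\|_{C^\beta[0,1]}$ is finite and has Gaussian tails.
\item[(ii)] For $h,h'\in[a,b]$ and $0<|t-s|\le1/2$, the standard deviation of $B(t,h')-B(s,h')-B(t,h)+B(s,h)$ is at most
\[
C|h-h'|\,|t-s|^{\min(h,h')}\log(1/|t-s|).
\]
\item[(iii)] For each $t\in(0,1]$ there is a Wiener integral $G_t$ of variance one such that $\partial_h\E[G_tB(t,h)]\ge ct$ for $h\in[a,b]$. In particular $\Var\partial_hB(t,h)\ge c^2t^2$.
\end{description}
\end{lem}
\begin{proof}
Differentiating $l$ times in $h$ multiplies the integrand by a polynomial of degree $l$ in $\log\xi$. After rescaling $\xi$ we get, uniformly in $h\in J$,
\[
\E|\partial_h^lB(t,h)-\partial_h^lB(s,h)|^2\le C_{l,J}|t-s|^{2h}(1+|\log|t-s||)^{2l}.
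\]
Part (i) follows from Kolmogorov's criterion for $t\mapsto B(t,\cdot)$ in the Sobolev spaces on $J$, together with Fernique's theorem. Part (ii) follows by integrating the case $l=1$ in $h$.

For (iii), choose $A$ with $\log A\ge1+\max_{[a,b]}|\omega'/\omega|$, and let $G_t=(t/A)^{1/2}\int_{A/t}^{2A/t}\ud W_1$. Then
\[
\partial_h\E[G_tB(t,h)]=\Big(\frac tA\Big)^{1/2}\omega(h)\int_{A/t}^{2A/t}\Big(\log\xi-\frac{\omega'(h)}{\omega(h)}\Big)\frac{1-\cos t\xi}{\xi^{h+1/2}}\ud\xi\ge ct^h\ge ct.\qedhere
\]
\end{proof}

Residuals will be measured in the norms that whiten fBm. Let $m\ge2$, $\ell\in(0,1)$ and $t\in[0,1]$. Let $(x_j)_{j\in S}$ be at most $m$ distinct integers with $0<|x_j|\le m$ and $t+x_j\ell\in[0,1]$. Denote by $\Sigma_g$ the covariance matrix of $(B(t+x_j\ell,g)-B(t,g))_{j\in S}$, and put
\[
|y|_g=(y^T\Sigma_g^{-1}y)^{1/2},\qquad y\in\R^S.
\]

\begin{lem}\label{lem:norm}
There is $C_0=C_0(a,b)$ such that, for $a\le g'\le g\le b$ and $y\ne0$,
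\begin{gather}
|y|_g\le C_0\ell^{-g}\sqrt{|S|}\max_j|y_j|,\label{eq:sup}\\
\Big|\log\frac{|y|_g}{|y|_{g'}}-(g-g')\log\frac1\ell\Big|\le C_0(g-g')\log m.\label{eq:compare}
\end{gather}
\end{lem}
\begin{proof}
For a Euclidean unit vector $w$, we have $w^T\Sigma_gw=\ell^{2g}\omega(g)^2V(g)$, where
\[
V(g)=\int_0^\infty\Big|\sum_jw_j(e^{\mathrm ix_j\xi}-1)\Big|^2\xi^{-2g-1}\ud\xi.
\]
Parseval's identity on $[0,2\pi]$ gives $V(g)\ge(2\pi)^{-2}$, which proves (\ref{eq:sup}). The triangle inequality in $L^2$ gives $\omega(g)^2V(g)\le m^3$. Hence $|\log V|\le C\log m$ on $[a/2,(1+b)/2]$. Since $\log V$ is convex, it is Lipschitz on $[a,b]$ with constant $C\log m$. Therefore, as quadratic forms,
\[
m^{-C(g-g')}\Sigma_{g'}\le\ell^{-2(g-g')}\Sigma_g\le m^{C(g-g')}\Sigma_{g'}.
\]
Taking inverses proves (\ref{eq:compare}).
\end{proof}

\section{A Regression-based Dissimilarity Measure}
\label{sec:diss}
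\subsection{Definition of the Dissimilarity Measure}
Set
\begin{gather*}
\sigma=\frac{1-b}{20},\qquad\theta=\min\Big\{\frac a{25},\frac1{50C_0}\Big\},\qquad k=\lceil4/\theta\rceil,\\
m=\lceil n^\theta\rceil,\qquad\rho=m^{3\sigma-1},\qquad\bar\rho=m^{-2/3}.
\end{gather*}
There is one tuning parameter $K$, which determines a tolerance $\eta$:
\begin{equation}\label{eq:K}
(\log n)^{10}\le K\le m^{\sigma/20},\qquad\eta=K^{-5}.
\end{equation}
We work at two scales $s=1,2$, with steps $d_1=1$ and $d_2=\lfloor n^{3/4}\rfloor$, and we put $\ell_s=d_s/n$. The following relations are used repeatedly:
\[
\sigma<\tfrac1{20},\quad\rho m^b=m^{-17\sigma},\quad K^3\rho\le m^{-4/5},\quad(m\ell_s)^a\le m^{-5},\quad m^{-k/2}\le n^{-2}.
\]

At scale $s$, split $\{1,\ldots,n\}$ into disjoint arithmetic progressions with $m$ terms and step $d_s$, leaving out fewer than $md_s$ indices. Call these progressions \emph{blocks}. Let $\mathcal I$ be the set of indices $i$ that lie in a block at each scale and satisfy $t_i\ge K^{-1/10}$. Then
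\begin{equation}\label{eq:I}
n-|\mathcal I|\le2nK^{-1/10}.
\end{equation}

Fix $i\in\mathcal I$. Let $\mathcal B_s$ be its block at scale $s$, with $i$ removed. For $S\subset\mathcal B_s$, we use the norms $|\cdot|_g$ on $\R^S$ with base point $t_i$ and times $(t_j)_{j\in S}$. By (\ref{eq:compare}), for $a\le g'\le g\le b$,
\begin{equation}\label{eq:scales}
\begin{aligned}
n^{0.9(g-g')}&\le|y|_g/|y|_{g'}&&\text{at scale }1,\\
n^{0.2(g-g')}&\le|y|_g/|y|_{g'}\le n^{0.3(g-g')}&&\text{at scale }2.
\end{aligned}
\end{equation}
For the ordered pair $(X^{(1)},X^{(2)})$, define
\begin{gather*}
u_j=X^{(1)}(t_j)-X^{(1)}(t_i),\qquad v_j=X^{(2)}(t_j)-X^{(2)}(t_i),\\
S_s=\{j\in\mathcal B_s:|u_j|\le\rho,\ |v_j|\le\bar\rho\}.
\end{gather*}
For $p\ne0$, let $\mathcal C(p)$ be the set of polynomials $\varphi$ of degree at most $k$ such that
\[
\varphi(0)=0,\qquad\varphi'(0)=p,\qquad|\varphi'-p|\le m^{-b-2\sigma}|p|\ \text{ on }[-\rho,\rho].
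\]
Note that $\mathcal C(p)=p\,\mathcal C(1)$ and that $\mathcal C(1)$ is compact. The normalized residual
\[
T_s(g,p)=\min_{\varphi\in\mathcal C(p)}\frac{\big|(v_j-\varphi(u_j))_{j\in S_s}\big|_g}{\sqrt{|S_s|(1+p^2)}}
\]
is therefore continuous in $(g,p)$. We call $(g,p)$ a \emph{$\delta$-witness} if $g\in[a,b]$, $1/K\le|p|\le K$ and, for both $s=1,2$,
\[
T_s(g,p)\le e^\delta,\qquad\inf_{p'\ne0}T_s(g,p')\ge e^{-\delta}.
\]

\begin{defn}\label{def:accept}
The pair $(X^{(1)},X^{(2)})$ is \emph{accepted at $i$} if:
\begin{description}
\item[(T1)] every $j\in\mathcal B_1\cup\mathcal B_2$ with $|u_j|,|v_j|\le\bar\rho$ satisfies $|v_j|\le K\max(|u_j|,\rho)$ and $|u_j|\le K\max(|v_j|,\rho)$;
\item[(T2)] $|S_1|,|S_2|\ge m^\sigma$;
\item[(T3)] there is an $\eta$-witness.
\end{description}
The dissimilarity measure is
\[
\widehat d(X^{(1)},X^{(2)})=\frac1n\#\big\{i\in\mathcal I:(X^{(1)},X^{(2)})\text{ or }(X^{(2)},X^{(1)})\text{ is not accepted at }i\big\}.
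\]
\end{defn}

\subsection{Local Linearization}
Keep $i\in\mathcal I$ fixed. For $\nu=1,2$, let $B_\nu$ be the field of $X^{(\nu)}$, and put
\begin{gather*}
h_\nu=H_\nu(t_i),\qquad z_j^\nu=H_\nu(t_j)-h_\nu,\\
F_\nu(z)=B_\nu(t_i,h_\nu+z)-B_\nu(t_i,h_\nu),\qquad e_j^\nu=B_\nu(t_j,h_\nu)-B_\nu(t_i,h_\nu).
\end{gather*}
We also write $u^1=u$ and $u^2=v$. Let $P_\nu$ be the Taylor polynomial of $F_\nu$ at $0$ of degree $k$.

The following objects are deterministic. Let
\[
J_s=\{j\in\mathcal B_s:|z_j^1|,|z_j^2|\le K^2\rho\}.
\]
Let $\mathcal S_s$ consist of the sets $\{j\in J_s:z_j^1\in U\}$ with at least $m^\sigma$ elements, where $U$ is a union of at most $k$ intervals. Then $|\mathcal S_s|\le m^{2k}$. For $S\in\mathcal S_s$, let $V_S\subset\R^S$ be spanned by the vectors $((z_j^\nu)^l)_{j\in S}$ with $\nu=1,2$ and $1\le l\le k^2$. We denote by $\dist_g$ the distance in the norm $|\cdot|_g$.

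\begin{lem}\label{lem:good}
There is an event $\mathcal G$ of probability at least $1-CK^{-2/5}$ on which the following hold for $\nu,s\in\{1,2\}$.
\begin{description}
\item[(G1)] $|F_\nu'(0)|\ge K^{-1/2}$, and $|F_\nu^{(l)}(z)|\le\log n$ for $1\le l\le k+1$ and $h_\nu+z\in[a,b]$.
\item[(G2)] For $j\in\mathcal B_s$, we have $|u_j^\nu-F_\nu(z_j^\nu)|\le m^{-4}$ and $|e_j^\nu|\le m^b\ell_s^{h_\nu}\log n$. For $j\in J_s$, we also have $|u_j^\nu-F_\nu(z_j^\nu)-e_j^\nu|\le m^{-3\sigma}\ell_s^{h_\nu}$.
\item[(G3)] $\big||P_1(z_j^1)|-\rho\big|>2m^{-4}$ for $j\in J_s$.
\item[(G4)] For every $S\in\mathcal S_s$, with all vectors restricted to $S$,
\[
|e^\nu|_{h_\nu}\le2\sqrt{|S|},\qquad\dist_{h_1}(e^1,V_S+\R e^2)\ge\tfrac12\sqrt{|S|}.
\]
If $h_1=h_2=h$, then also, for every $p\in\R$,
\[
1-m^{-\sigma/3}\le\frac{\dist_h(e^2-pe^1,V_S)}{\sqrt{|S|(1+p^2)}}\le\frac{|e^2-pe^1|_h}{\sqrt{|S|(1+p^2)}}\le1+m^{-\sigma/3}.
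\]
\end{description}
\end{lem}
\begin{proof}
By Lemma \ref{lem:field}(iii), $F_\nu'(0)$ has standard deviation at least $cK^{-1/10}$. So the first part of (G1) fails with probability at most $CK^{-2/5}$. The second part fails with probability at most $1/n$, by Lemma \ref{lem:field}(i).

The three centered Gaussian variables in (G2) have standard deviations at most
\[
m^{-5},\qquad m^b\ell_s^{h_\nu},\qquad CK^2\rho\,m^b\ell_s^{h_\nu}\log n\le m^{-4\sigma}\ell_s^{h_\nu}.
\]
For the last we used Lemma \ref{lem:field}(ii) and $n^{K^2\rho}\le2$. Each variable exceeds $\log n$ times its standard deviation with probability at most $n^{-3}$, and there are at most $12m$ of them.

A centered Gaussian density is at most $1/|x|$ at $x$. Hence (G3) fails with probability at most $Cm\cdot m^{-4}/\rho\le Cm^{-2}$.

For (G4), the vectors $\Sigma_{h_\nu}^{-1/2}e^\nu$ are independent and standard Gaussian. We use the following fact \citep[Theorem II.13]{DS}: for $D\ge d$, all singular values of a standard Gaussian $D\times d$ matrix are within $\sqrt d+x$ of $\sqrt D$, with probability at least $1-2e^{-x^2/2}$. Apply it with $x=\log n$ to the matrix formed by the two vectors. Apply it also to $\Sigma_{h_1}^{-1/2}e^1$ after projecting away $\Sigma_{h_1}^{-1/2}(V_S+\R e^2)$, conditionally on $e^2$. If $h_1=h_2=h$, apply it to both vectors after projecting away $\Sigma_h^{-1/2}V_S$. At most $2k^2+1$ dimensions are lost, so the relative errors are at most $(C+\log n)m^{-\sigma/2}\le m^{-\sigma/3}$. The union bound over $\mathcal S_s$ costs $Cm^{2k}e^{-(\log n)^2/2}\le1/n$.
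\end{proof}

On $\mathcal G$ we have $|F_\nu'(z)|\ge K^{-1/2}/2$ whenever $|z|\le m^{-\sigma}$ and $h_\nu+z\in[a,b]$. Hence, for $j\in\mathcal B_1\cup\mathcal B_2$,
\begin{gather}
|u_j^\nu|\le|z_j^\nu|\log n+m^{-4},\label{eq:up}\\
|z_j^\nu|\le m^{-\sigma}\quad\Longrightarrow\quad|z_j^\nu|\le3K^{1/2}\max(|u_j^\nu|,\rho).\label{eq:down}
\end{gather}
To handle larger $z_j^\nu$, let $G^\nu$ be the variable $G_{t_i}$ of Lemma \ref{lem:field}(iii) for $B_\nu$, and put $\alpha_j^\nu=\E[G^\nu u_j^\nu]$. Then $|\alpha_j^\nu|\ge cK^{-1/10}|z_j^\nu|-m^{-5}$, and $\Var u_j^\nu\le4$. Therefore
\begin{equation}\label{eq:far}
|z_j^\nu|>m^{-\sigma}\quad\Longrightarrow\quad m^{-\sigma}/K\le|\alpha_j^\nu|\le2.
\end{equation}

\begin{lem}\label{lem:lin}
Suppose that $\mathcal G$ occurs, that $S_s\subset J_s$ and that $|S_s|\ge m^\sigma$. Then
\[
S_s=\{j\in J_s:|u_j|\le\rho\}\in\mathcal S_s.
\]
On $S_s$ we have $v=P_2(z^2)+e^2+f^2$ and, for every $p\neq0$ and $\varphi\in\mathcal C(p)$,
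\begin{equation}\label{eq:lin}
v-\varphi(u)=\big[P_2(z^2)-\varphi(P_1(z^1))\big]+(e^2-pe^1)+(f^2-pf^1).
\end{equation}
The bracket belongs to $V_{S_s}$, and $|f^\nu|_{h_\nu}\le m^{-\sigma}\sqrt{|S_s|}$ for $\nu=1,2$.
\end{lem}
\begin{proof}
Let $j\in J_s$. By (\ref{eq:up}), $|v_j|\le\bar\rho$, which gives the formula for $S_s$. By (G1), $|F_\nu(z_j^\nu)-P_\nu(z_j^\nu)|\le n^{-2}$. So (G2) and (G3) give $S_s=\{j\in J_s:|P_1(z_j^1)|\le\rho\}$. This set is in $\mathcal S_s$, because $P_1$ has at most $k$ intervals of monotonicity.

Put $r_j^\nu=u_j^\nu-P_\nu(z_j^\nu)-e_j^\nu$. Then $|r_j^\nu|\le m^{-2\sigma}\ell_s^{h_\nu}$. For $j\in S_s$, both $u_j$ and $P_1(z_j^1)$ lie in $[-\rho,\rho]$, so
\[
\varphi(u_j)-\varphi(P_1(z_j^1))=p(1+\vartheta_j)(e_j^1+r_j^1),\qquad|\vartheta_j|\le m^{-b-2\sigma}.
\]
Thus (\ref{eq:lin}) holds with $f^2=r^2$ and $f_j^1=r_j^1+\vartheta_j(e_j^1+r_j^1)$. By (G2), $|f_j^\nu|\le3m^{-2\sigma}\ell_s^{h_\nu}\log n$, and (\ref{eq:sup}) gives the norm bounds. Finally, $P_2$ and $\varphi\circ P_1$ have degree at most $k^2$ and no constant term, so the bracket lies in $V_{S_s}$.
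\end{proof}

\subsection{Paths with the Same Hurst Function}
Suppose that $H_1=H_2$, and write $h=h_\nu$ and $z_j=z_j^\nu$. Call $i\in\mathcal I$ \emph{crowded} if each of $\mathcal B_1,\mathcal B_2$ contains at least $m^\sigma$ indices $j$ with $|z_j|\le\rho/K$.

The pigeonhole principle takes the place of smoothness. Cover $[a,b]$ by at most $2K/\rho$ intervals of length $\rho/K$. An index can fail the condition in its block only if its interval receives fewer than $2m^\sigma$ of the Hurst values of that block. So at most $4Km^\sigma/\rho\le m/K$ indices of each block fail it. Consequently,
\begin{equation}\label{eq:crowded}
\#\{i\in\mathcal I:i\text{ is not crowded}\}\le2n/K.
\end{equation}

\begin{prop}\label{prop:null}
Let $H_1=H_2$ and let $i$ be crowded. With probability at least $1-CK^{-2/5}$, the pair $(X^{(1)},X^{(2)})$ is accepted at $i$, and every $\eta$-witness $(g,p)$ satisfies $|g-h|\le\eta$.
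\end{prop}
\begin{proof}
By (\ref{eq:far}) and independence, the probability that some $j\in\mathcal B_1\cup\mathcal B_2$ has $|z_j|>m^{-\sigma}$ and $|u_j|,|v_j|\le\bar\rho$ is at most
\[
2m(Km^\sigma\bar\rho)^2\le m^{-1/5}\le1/K.
\]
We work on $\mathcal G$ and outside this event. Then (\ref{eq:down}) and (\ref{eq:up}) give (T1) and $S_s\subset J_s$. By (\ref{eq:up}), every $j\in\mathcal B_s$ with $|z_j|\le\rho/K$ lies in $S_s$. This gives (T2), so Lemma \ref{lem:lin} applies. By (\ref{eq:lin}), (G4) and $\eta\ge m^{-\sigma/4}$,
\[
T_s(h,p')\ge1-m^{-\sigma/3}-2m^{-\sigma}\ge e^{-\eta}\qquad\text{for all }p'\ne0.
\]

Next we exhibit a curve that fits. Put $A_\nu=F_\nu'(0)$ and $p=A_2/A_1$. By (G1), $1/K\le|p|\le K$. Also by (G1), the polynomials $Q_\nu(x)=KP_\nu(x/K)/A_\nu$ have linear coefficient $1$ and all coefficients bounded by $1$. Let $\psi$ be the Taylor polynomial of $Q_2\circ Q_1^{-1}$ at $0$ of degree $k$. Its coefficients are bounded in terms of $k$, we have $\psi'(0)=1$, and
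\[
|Q_2(x)-\psi(Q_1(x))|\le C|x|^{k+1}\qquad\text{for }|x|\le1.
\]
Define $\varphi(x)=A_2K^{-1}\psi(Kx/A_1)$. On $[-\rho,\rho]$,
\[
|\varphi'/p-1|\le CK^{3/2}\rho\le m^{-b-2\sigma},
\]
so $\varphi\in\mathcal C(p)$. For this $\varphi$, the entries of the bracket in (\ref{eq:lin}) are at most $C(K^3\rho)^{k+1}\le n^{-2}$. Now (\ref{eq:sup}) and (G4) yield
\[
T_s(h,p)\le1+m^{-\sigma/3}+3m^{-\sigma}\le e^\eta.
\]
Hence $(h,p)$ is an $\eta$-witness.

If $g$ occurs in an $\eta$-witness, then $\inf_{p'}T_1(g,p')$ and $\inf_{p'}T_1(h,p')$ both lie in $[e^{-\eta},e^\eta]$. By (\ref{eq:scales}), $0.9|g-h|\log n\le2\eta$, so $|g-h|\le\eta$.
\end{proof}

\subsection{Paths with Different Hurst Functions}
The reason for using two scales is the following deterministic lemma. It says that a witness can exist for only a small set of amplitudes of the second path.

\begin{lem}\label{lem:scale}
Fix nonempty sets $S_s\subset\mathcal B_s$ and vectors $u,w$ indexed by $S_1\cup S_2$. Let $\Lambda$ be the set of $\lambda\in[1/K,K]$ for which the data $(u,\lambda w)$, on these fixed sets, have a $2\eta$-witness. Then $\log\Lambda$ is covered by at most $C\log K$ intervals of length $32K^2\eta$.
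\end{lem}
\begin{proof}
Put $\delta=2\eta$ and
\[
R_s(g,q)=\min_{\varphi\in\mathcal C(q)}\frac{|w-\varphi(u)|_g}{\sqrt{|S_s|}},\qquad M_s(g,\lambda)=\inf_{q\ne0}\frac{R_s(g,q)}{\sqrt{\lambda^{-2}+q^2}}.
\]
For the data $(u,\lambda w)$, we have $T_s(g,\lambda q)=R_s(g,q)/\sqrt{\lambda^{-2}+q^2}$. For each $\lambda\in\Lambda$, choose a witness $(g,\lambda q)$. Since $K^{-2}\le|q|\le K^2$, the number $q^2$ lies in one of at most $C\log K$ intervals $[2^l,2^{l+1})$.

Let $\lambda<\lambda'$ have witnesses $(g,\lambda q)$ and $(g',\lambda'q')$, with $q^2$ and $q'^2$ in the same interval. It suffices to show that $\log(\lambda'/\lambda)\le16K^2\delta$. Put
\[
\Delta(q)=\frac12\int_{\lambda'^{-2}}^{\lambda^{-2}}\frac{\ud x}{x+q^2}.
\]
Since $q'^2\le2q^2$, we have $\Delta(q)\le2\Delta(q')$. The witness conditions give
\begin{align*}
M_1(g,\lambda')&\le e^{\delta+\Delta(q)},&M_1(g',\lambda')&\ge e^{-\delta},\\
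M_2(g',\lambda)&\le e^{\delta-\Delta(q')},&M_2(g,\lambda)&\ge e^{-\delta}.
\end{align*}
The comparisons (\ref{eq:scales}) pass to $M_s$. If $g\le g'$, the second line gives $\Delta(q')\le2\delta$. If $g>g'$, the two lines give
\[
3\big(\Delta(q')-2\delta\big)\le0.9(g-g')\log n\le\Delta(q)+2\delta\le2\Delta(q')+2\delta.
\]
In both cases $\Delta(q')\le8\delta$. On the other hand,
\[
\Delta(q')\ge\frac{\log(\lambda'/\lambda)}{1+(\lambda'q')^2}\ge\frac{\log(\lambda'/\lambda)}{2K^2}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:alt}
Let $i\in\mathcal I$ and $h_2-h_1\ge32\log K/\log n$. Then $(X^{(1)},X^{(2)})$ is accepted at $i$ with probability at most $CK^{-2/5}$.
\end{prop}
\begin{proof}
\emph{Step 1: distant Hurst values are not selected.} For $\nu=1,2$, let $\mathcal E_\nu$ be the event that (T1) holds and that some $j\in\mathcal B_1\cup\mathcal B_2$ satisfies $|u_j|,|v_j|\le K\rho$ and $|z_j^\nu|>m^{-\sigma}$. Condition on the other path and on the vector $u^\nu-\alpha^\nu G^\nu$. The variable $G^\nu$ remains standard Gaussian.

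Suppose that $\mathcal E_\nu$ occurs when $G^\nu=x$, with index $j$. Replace $x$ by any $x'$ such that
\[
2K^3m^\sigma\rho<|x-x'|\le\bar\rho/4.
\]
By (\ref{eq:far}), we then have $K^2\rho<|u_j^\nu|\le\bar\rho$, while the other coordinate is still at most $K\rho$ in absolute value. So (T1) fails. Thus the set of $x$ for which $\mathcal E_\nu$ occurs meets each interval of length $\bar\rho/4$ in a set of diameter at most $2K^3m^\sigma\rho$. Summing the Gaussian density over a partition of $\R$ into such intervals gives
\[
\Prob(\mathcal E_\nu)\le CK^3m^\sigma\rho/\bar\rho\le m^{-1/10}\le1/K.
\]
Let $\mathcal A$ be the event that the pair is accepted, that $\mathcal G$ occurs, and that neither $\mathcal E_\nu$ does. It remains to bound $\Prob(\mathcal A)$. On $\mathcal A$, condition (T1) gives $|v_j|\le K\rho$ for $j\in S_s$. Then (\ref{eq:down}) gives $S_s\subset J_s$, so Lemma \ref{lem:lin} applies.

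\emph{Step 2: the noise of the second path is negligible.} On $\mathcal A$, let $(g,p)$ be an $\eta$-witness. By (\ref{eq:lin}), (G4) and $|f^2|_{h_1}\le|f^2|_{h_2}$,
\[
T_1(h_1,p)\ge\frac{|p|/2-(1+|p|)m^{-\sigma}}{\sqrt{1+p^2}}\ge\frac1{5K}.
\]
Since $T_1(g,p)\le e^\eta$, (\ref{eq:scales}) forces $g\le h_1+2\log K/\log n$. Hence $h_2-g\ge30\log K/\log n$. Using (\ref{eq:scales}) again, at both scales,
\[
|v-P_2(z^2)|_g\le K^{-6}|e^2+f^2|_{h_2}\le3K^{-6}\sqrt{|S_s|}.
\]
Replacing $v$ by $P_2(z^2)$ therefore changes each $T_s(g,p')$ by at most $3K^{-6}$. It follows that, on $\mathcal A$, the data $(u,P_2(z^2))$ have a $2\eta$-witness on the sets $\{j\in J_s:|u_j|\le\rho\}$. These sets depend only on $X^{(1)}$.

\emph{Step 3: the amplitude is random.} The coefficient vector of $P_2$ is centered Gaussian, not identically zero, and independent of $X^{(1)}$. Write it as a linear image of a standard Gaussian vector in $\R^{k'}$, where $1\le k'\le k$. Let $\lambda$ be the length of that vector and $\Theta$ its direction. Then $P_2(z^2)=\lambda w$, where $w$ depends only on $\Theta$. Moreover $\lambda$ is independent of $(X^{(1)},\Theta)$, the density of $\log\lambda$ is at most $C$, and $\Prob(\lambda\notin[1/K,K])\le C/K$. Conditioning on $(X^{(1)},\Theta)$ and applying Lemma \ref{lem:scale}, we get
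\[
\Prob(\mathcal A)\le C/K+CK^2\eta\log K\le C/K.\qedhere
\]
\end{proof}

\section{Asymptotically Consistent Algorithms}
\label{sec:algo}
\subsection{Offline and Online Clustering}
Algorithm \ref{algo} labels each path using only the paths before it. It therefore applies both to a fixed dataset and to paths that arrive one at a time.

\begin{algorithm}[h]
\caption{Clustering with an unknown number of clusters}\label{algo}
\LinesNumbered
\KwIn{paths $X^{(1)},X^{(2)},\ldots$ observed at $t_1,\ldots,t_n$; a resolution $\varepsilon$.}
$K\longleftarrow n^{\theta\sigma\varepsilon/20}$\;
\For{$l=1,2,\ldots$}{
\eIf{$\widehat d(X^{(l')},X^{(l)})<\varepsilon/4$ for some $l'<l$}{put $l$ in the cluster of the smallest such $l'$\;}{open a new cluster $\{l\}$\;}}
\KwOut{the clusters and their number.}
\end{algorithm}

\begin{thm}\label{thm:cluster}
There are $C_*,c_*,n_0>0$, depending only on $a,b$, with the following property. Let $n\ge n_0$ and $C_*\log\log n/\log n\le\varepsilon\le1$. Under Assumption $(\mathcal M)$, suppose that any two of $H_1,\ldots,H_N$ are either equal or at $\|\cdot\|_n$-distance at least $\varepsilon$. Then Algorithm \ref{algo} returns the ground truth for the first $N$ paths with probability at least
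\[
1-N^2n^{-c_*\varepsilon}.
\]
\end{thm}
\begin{proof}
Take $C_*=200/(\theta\sigma)$ and $c_*=\theta\sigma/80$. Then (\ref{eq:K}) holds, and
\[
32\log K/\log n\le\varepsilon/2,\qquad2K^{-1/10}\le2/\log n\le\varepsilon/8.
\]
Consider one pair of paths, say the first two.

If $H_1=H_2$, then (\ref{eq:crowded}) and Proposition \ref{prop:null}, applied in both orders, give $\E\widehat d\le CK^{-2/5}$. By Markov's inequality,
\[
\Prob(\widehat d\ge\varepsilon/4)\le CK^{-2/5}/\varepsilon\le CK^{-3/10}\le K^{-1/4}.
\]

Suppose instead that $\|H_1-H_2\|_n\ge\varepsilon$. Then $|H_1(t_i)-H_2(t_i)|\ge\varepsilon/2$ for at least $\varepsilon n/2$ indices. By (\ref{eq:I}), the set $Z$ of such indices in $\mathcal I$ has at least $3\varepsilon n/8$ elements. By Proposition \ref{prop:alt}, applied in the appropriate order, both orders are accepted at a given $i\in Z$ with probability at most $CK^{-2/5}$. If $\widehat d<\varepsilon/4$, this happens for at least a third of $Z$. Markov's inequality gives
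\[
\Prob(\widehat d<\varepsilon/4)\le3CK^{-2/5}\le K^{-1/4}.
\]

Since $K^{-1/4}=n^{-c_*\varepsilon}$, all pairwise decisions are correct with the stated probability. On that event the algorithm returns the ground truth.
\end{proof}

For fixed continuous Hurst functions, no separation needs to be known.

\begin{cor}\label{cor}
Under Assumption $(\mathcal M)$, let the Hurst functions be continuous, and take $\varepsilon=(\log n)^{-1/2}$. For every $N$, the first $N$ paths are clustered correctly with probability tending to one. Along $n=2^r$, they are almost surely clustered correctly for all large $r$.
\end{cor}
\begin{proof}
For distinct continuous functions, $\|H-H'\|_n\to\int_0^1|H-H'|>0$. So for large $n$ the error probability is at most $N^2e^{-c_*\sqrt{\log n}}$. This is summable along $n=2^r$, and the Borel--Cantelli lemma applies.
\end{proof}

In particular, the laws $\Prob_H$ and $\Prob_{H'}$ of mBms with distinct continuous Hurst functions are mutually singular. Indeed, the case $N=2$ separates $\Prob_H\otimes\Prob_H$ from $\Prob_H\otimes\Prob_{H'}$.

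\subsection{Estimating the Hurst Function of a Cluster}
Take $K=n^{\theta\sigma/20}$. If $i\in\mathcal I$ and $(X^{(1)},X^{(2)})$ is accepted at $i$, let $\widehat H(t_i)$ be the smallest $g$ that occurs in an $\eta$-witness. It exists because the witnesses form a compact set. At all other indices put $\widehat H(t_i)=a$.

\begin{thm}\label{thm:two}
There are $C,c>0$, depending only on $a,b$, such that for every function $H:[0,1]\to[a,b]$ and two independent mBms with Hurst function $H$,
\[
\E\|\widehat H-H\|_n\le Cn^{-c}.
\]
\end{thm}
\begin{proof}
The error at each index is at most one. By (\ref{eq:I}), (\ref{eq:crowded}) and Proposition \ref{prop:null},
\[
\E\|\widehat H-H\|_n\le2K^{-1/10}+2/K+CK^{-2/5}+\eta\le Cn^{-\theta\sigma/200}.\qedhere
\]
\end{proof}

\section{Impossibility of Learning from a Single Path}
\label{sec:one}
Although the laws $\Prob_H$ are pairwise singular, one path does not determine $H$. To prove this we construct a random function whose law barely changes when its values are distorted by a time-dependent map. Used as a Hurst function, it hides the field $B$.

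\subsection{An Almost Invariant Random Function}
The construction is a random subdivision in the spirit of \cite{DF}, and its analysis follows the Hellinger method of \cite{Kakutani}. For a related construction of measures quasi-invariant under diffeomorphisms, see \cite{Shav}. We place new points by cross-ratios, because a smooth map agrees with a M\"obius map up to an error of third order.

Let $I_0=[1/2,1]$ and $V=[-2,3]$. For $\Phi:I_0\times V\to\R$, write $\Phi_t=\Phi(t,\cdot)$ and
\[
\|\Phi\|_*=\sum_{l=0}^3\sup_{x\in V}\|\partial_x^l\Phi(\cdot,x)\|_{C^\beta(I_0)}.
\]
Let $\mathrm{id}$ denote the map $(t,x)\mapsto x$.

\begin{prop}\label{prop:cascade}
Let $3/4<\beta<1$ and $0<\gamma<\beta-1/2$. There are a number $\delta_0>0$ and a random function $\zeta:I_0\to V$, with law $\mu$, such that:
\begin{description}
\item[(i)] $\zeta(1/2)=0$, the variable $\zeta(1)$ has a density, and $\|\zeta\|_{C^\gamma}$ is bounded by a deterministic constant;
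\item[(ii)] if $\Phi$ is deterministic, $\Phi(1/2,0)=0$ and $\|\Phi-\mathrm{id}\|_*\le\delta_0$, then the law of $\tilde\zeta:t\mapsto\Phi(t,\zeta(t))$ is within $1/4$ of $\mu$ in total variation.
\end{description}
\end{prop}
\begin{proof}
In this proof, constants depend only on $\beta$, $\gamma$ and the choices made in Step 1.

\emph{Step 1: construction.} Choose multiples of four $A\le D$ such that
\begin{equation}\label{eq:AD}
2/A\le D^{-\gamma},\qquad D(2/A)^4<1,\qquad D(2AD^{-\beta})^2<1.
\end{equation}
It suffices to take $D$ large and $A\sim D^{\gamma'}$, where $\max(\gamma,1/4)<\gamma'<\beta-1/2$.

Let $E=\{0,1/2,1\}$. Choose a continuous $\varpi:[0,1]\to[0,1]$ that fixes each point of $E$ and is affine with increment $\pm1/A$ on each interval $[j/D,(j+1)/D]$. For instance, on each half of $[0,1]$, take $A/2$ steps up and then alternate down and up. Let $f$ be smooth and nonnegative, supported in $[-\iota,\iota]$, with $\int f^2=1$. Here $\iota<1/4$ is small. All variables $\xi$ below are independent with density $f^2$.

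The intervals of generation $l$ are the $D^l$ equal subintervals of $I_0$. For such an interval $I$, let $I(y)$ be its point at relative position $y\in[0,1]$. Start with $\zeta(I_0(0))=0$ and $\zeta(I_0(y))=y+\xi_y$ for $y=1/2,1$. Once $\zeta$ is defined on $I(E)$, let $M_I$ be the M\"obius map with $M_I(y)=\zeta(I(y))$ for $y\in E$, and set
\begin{equation}\label{eq:rule}
\zeta(I(y))=M_I(\varpi(y)+\xi_{I,y}),\qquad y\in\{j/(2D):0\le j\le2D\}\setminus E.
\end{equation}
This defines $\zeta$ on $I'(E)$ for each child $I'$ of $I$.

We have $M_{I'}=M_I\circ L$, where the M\"obius map $L$ differs on $E$ by at most $\iota$ from an affine map of $[0,1]$ into itself with slope $\pm1/A$. Put $U=[-1,2]$. For small $\iota$, the map $L$ sends $U$ into $U$, with $1/(2A)\le|L'|\le2/A$ there. Likewise $M_{I_0}$ sends $U$ into $V$, with derivative in $[1/2,2]$. By induction, for $I$ of generation $l$, the map $M_I$ sends $U$ into $V$, and
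\begin{equation}\label{eq:deriv}
\tfrac12(2A)^{-l}\le|M_I'|\le2(2/A)^l\qquad\text{on }U.
\end{equation}
All values assigned in $I$ lie in $M_I(U)$, whose length is at most $6D^{-\gamma l}$. So $\zeta$ extends to a function satisfying (i).

\emph{Step 2: distortion of one subdivision.} Let $\|\Phi-\mathrm{id}\|_*\le\delta$, with $\delta$ small. Each $\Phi_t$ is increasing, so the values of $\tilde\zeta$ determine those of $\zeta$ at the same times. Fix $I$ of generation $l$, and put
\[
\lambda_I=|M_I'(0)|,\qquad s_l=(2/A)^{2l}+(2AD^{-\beta})^l\le2.
\]
By (\ref{eq:deriv}), $\lambda_I^2+|I|^\beta/\lambda_I\le Cs_l$.

Let $Q$ be the M\"obius map with the same value and first two derivatives as $\Phi_{I(0)}$ at $M_I(0)$. It is within $C\delta$ of the identity in $C^3(V)$. Neither $M_I$ nor $\widehat M=Q\circ M_I$ has a pole in $U$. Hence on $U_1=[-3/4,7/4]$, both maps have first derivatives comparable to $\lambda_I$ in absolute value, and second derivatives at most $C\lambda_I$. For $t\in I$ and $x\in M_I(U_1)$, Taylor's formula gives
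\[
|\Phi_t(x)-Q(x)|\le C\delta(\lambda_I^3+|I|^\beta),\qquad|\Phi_t'(x)-Q'(x)|\le C\delta(\lambda_I^2+|I|^\beta).
\]
Put $\Psi_t=\widehat M^{-1}\circ\Phi_t\circ M_I$. On $U_2=[-1/2,3/2]$, the first bound gives $|\Psi_t(y)-y|\le C\delta s_l$. The second then gives
\[
\Psi_t'(y)=\frac{\Phi_t'(M_I(y))}{Q'(M_I(y))}\cdot\frac{\widehat M'(y)}{\widehat M'(\Psi_t(y))}=1+O(\delta s_l).
\]

The M\"obius map determined by the values of $\tilde\zeta$ on $I(E)$ is $\widetilde M_I=\widehat M\circ L_0$, where $L_0$ is M\"obius and $L_0(y)=\Psi_{I(y)}(y)$ for $y\in E$. So $L_0$ is within $C\delta s_l$ of the identity in $C^1(U)$. At the new points,
\[
\tilde\zeta(I(y))=\widetilde M_I\big(\Psi(\varpi(y)+\xi_{I,y})\big),\qquad\Psi=L_0^{-1}\circ\Psi_{I(y)}.
\]
This is the rule (\ref{eq:rule}), except for the map $\Psi$, which is within $C\delta s_l$ of the identity in $C^1(U_2)$.

\emph{Step 3: summation.} Recall that the Hellinger affinity of densities $p,q$ is $\int\sqrt{pq}$, and that it is unchanged by a common invertible change of variable. Put $f_y=f(\cdot-\varpi(y))$. The affinity between the law of $\varpi(y)+\xi_{I,y}$ and its image under $\Psi$ equals
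\[
1-\frac12\int_{U_2}\big(f_y-(f_y\circ\Psi)\sqrt{\Psi'}\big)^2\ge1-C\delta^2s_l^2.
\]
By Step 2, this bounds the affinity between the conditional laws of one new value of $\zeta$ and of $\tilde\zeta$, given the same earlier values. The bound is uniform over the earlier values that are possible for both. The two initial random values have affinity at least $1-C\delta^2$ in the same way, and $\tilde\zeta(1/2)=\zeta(1/2)=0$.

Integrating out the values from last to first, these lower bounds multiply. Generation $l$ creates at most $2D^{l+1}$ values. So the joint laws up to any generation have affinity at least
\[
1-C\delta^2\Big(1+\sum_{l\ge0}D^{l+1}s_l^2\Big)\ge1-C\delta^2,
\]
where the series converges by (\ref{eq:AD}). Their total variation distance is thus at most $C\delta$. These values generate the Borel $\sigma$-field of $C(I_0)$, so the same bound holds for the laws of the functions. This proves (ii).
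\end{proof}

\subsection{Nonexistence of Consistent Estimators}
\begin{thm}\label{thm:one}
Let $3/4<h_0<1$, $0<\gamma<h_0-1/2$ and $0<r<1-h_0$, and put
\[
\mathcal H=\{H:\|H-h_0\|_{C^\gamma[0,1]}\le r\}.
\]
Let $\tau_n$ be Borel maps from $C[0,1]$ to a Polish space. Suppose that for every $H\in\mathcal H$, the mBm $X$ with Hurst function $H$ satisfies $\tau_n(X)\to\tau(H)$ in probability, with $\tau(H)$ deterministic. Then $\tau$ is not injective.

In particular, no estimator based on one path converges in probability to $H$ in $L^1[0,1]$, or in $\|\cdot\|_n$, for all $H\in\mathcal H$.
\end{thm}
\begin{proof}
\emph{Step 1: a random Hurst function.} Choose $\beta$ with $\max(3/4,\gamma+1/2)<\beta<h_0$. Take $\zeta$ from Proposition \ref{prop:cascade}, independent of $B$. We have $\omega'(h_0)\ne0$, since
\[
(\log\omega^2)'(h_0)=2\frac{\Gamma'}{\Gamma}(2h_0+1)+\pi\cot(\pi h_0)\le2\frac{\Gamma'}{\Gamma}(3)-\pi<0.
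\]
For small $\epsilon>0$, we can therefore define a smooth injective function $\chi$ on $V$ by $\chi(0)=h_0$ and $\omega(\chi(x))=\omega(h_0)(1+\epsilon x)$. Put
\[
H=h_0\ \text{ on }[0,1/2],\qquad H=\chi\circ\zeta\ \text{ on }I_0.
\]
Let $Y$ be the restriction of $B(\cdot,h_0)$ to $[0,1/2]$. The moving average representation of fBm \citep{MVN} shows that $\Var(B(1,h_0)\mid Y)>0$. By continuity, we may fix $\epsilon$ so small that $H\in\mathcal H$, that $\chi(V)\subset(\beta,1)$, and that
\begin{equation}\label{eq:nondeg}
\Var\big(B(1,\chi(x))\mid Y\big)>0\qquad\text{for all }x\in V.
\end{equation}
On $I_0\times V$, define
\[
\Phi^\circ(t,x)=\frac{B(t,\chi(x))}{\epsilon\,\omega(h_0)(1-\cos t)},\qquad\Phi=\Phi^\circ-\Phi^\circ(1/2,0),
\]
and put $\tilde\zeta(t)=\Phi(t,\zeta(t))$. The number $\Phi^\circ(1/2,0)$ is a function of $Y$. Hence the path $X(t)=B(t,H(t))$ is a Borel function of $(Y,\tilde\zeta)$.

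\emph{Step 2: the event $\mathcal D=\{\|\Phi-\mathrm{id}\|_*\le\delta_0\}$ has positive probability.} Apply Lemma \ref{lem:field}(i) with an exponent slightly above $\beta$. It shows that $\Phi$ is a centered Gaussian element of the $\|\cdot\|_*$-closure of the smooth functions, which is a separable Banach space. The support of such an element is the closure of its Cameron--Martin space \citep[Theorem 3.6.1]{Bogachev}. It therefore contains $\E[G\Phi]$ for every Wiener integral $G$.

Take $G=-s^{-1}\int_1^{1+s}\ud W_1$ and let $s\to0$. Then $\E[GB(t,h)]\to\omega(h)(1-\cos t)$ locally uniformly, with all derivatives. By the definition of $\chi$, this gives $\E[G\Phi]\to\mathrm{id}$. So $\mathrm{id}$ is in the support, and $\Prob(\mathcal D)>0$.

\emph{Step 3: $H$ is not a function of $X$.} Suppose that it is. Then $\zeta(1)=\phi(Y,\tilde\zeta)$ almost surely, for a Borel map $\phi$ with values in $V$. Hence $\Phi_1(\phi(Y,\tilde\zeta))=\tilde\zeta(1)$ almost surely. Condition on $B$ and apply Proposition \ref{prop:cascade}(ii). Almost surely on $\mathcal D$,
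\begin{equation}\label{eq:three}
\mu\{z:\Phi_1(\phi(Y,z))=z(1)\}\ge3/4.
\end{equation}
Let $\bar B$ be a conditionally independent copy of $B$ given $Y$, and define $\bar\Phi$ and $\bar{\mathcal D}$ from it. Then $\Prob(\mathcal D\cap\bar{\mathcal D})\ge\Prob(\mathcal D)^2>0$. Put
\[
\mathcal Z=\{x\in V:\Phi_1(x)=\bar\Phi_1(x)\}=\{x\in V:B(1,\chi(x))=\bar B(1,\chi(x))\}.
\]
On $\mathcal D\cap\bar{\mathcal D}$, intersecting the two sets given by (\ref{eq:three}) yields
\[
\mu\{z:z(1)\in\Phi_1(\mathcal Z)\}\ge1/2.
\]
By (\ref{eq:nondeg}) and Fubini's theorem, $\mathcal Z$ is almost surely Lebesgue null. So is its Lipschitz image $\Phi_1(\mathcal Z)$. This contradicts the fact that $\zeta(1)$ has a density.

\emph{Step 4: conclusion.} Give $\mathcal H$ the uniform topology, in which it is compact. For bounded continuous $F$, we have $F(\tau(H))=\lim_n\E_HF(\tau_n(X))$, so $\tau$ is Borel. If $\tau$ were injective, it would have a Borel left inverse by the Lusin--Souslin theorem. For the random $H$ of Step 1, dominated convergence gives $\tau_n(X)\to\tau(H)$ in probability, hence almost surely along a subsequence. Then $H$ would almost surely equal a Borel function of $X$, contrary to Step 3.

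For the last assertion, take the Polish space to be $L^1[0,1]$ and $\tau(H)=H$. An estimator on the grid is extended as a step function.
\end{proof}

\section{Conclusions and Future Prospects}
\label{sec:end}
Independent mBms can be clustered consistently without knowing the number of clusters, however irregular their Hurst functions are. Any cluster with two members reveals its Hurst function, while a single path in general does not. The following questions remain.
\begin{description}
\item[(1)] Our exponents are small and our threshold on $n$ is large, so the algorithm is not proposed for datasets of ordinary size. We do not know the optimal exponent in Theorem \ref{thm:two}, nor whether a separation $n^{-c}$ suffices in Theorem \ref{thm:cluster}.
\item[(2)] Theorem \ref{thm:one} requires $h_0>3/4$ and $\gamma<h_0-1/2$, while consistent estimators are known for $\gamma>\sup H$. The exact boundary is not determined here.
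\item[(3)] The proofs use Gaussianity, independence between paths, a common grid and the known normalization of $B$. They do not cover the multifractional stable processes about which \cite{PRZ} also ask.
\end{description}

\end{document}
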